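\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\FOET}{\mathcal{FOET}}
\newcommand{\dep}{\operatorname{dep}}
\begin{document}

\title{Join-Chain Networks Revisited: How Many Layers and Heads Logical Reasoning Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Chen and Chen showed that a join-chain network with $L$ layers and $H$ heads expresses every tree-structured ($\FOET$) predicate of height $L$ with $H$ leaves. We strengthen this sufficient condition to a characterization. Suppose that relations are functions of $k$ unary input predicates. For every existential positive formula, of any arity, and every fixed $L$, one of two things happens. Either the formula is equivalent to an $\FOET$ predicate of height at most $L$, and a constant number of heads suffices, or $L$ layers need $2^{\Theta(k)}$ heads in the worst case. The lower bound is unconditional. It also holds for unmasked hard-attention transformers with arbitrary positional encodings, dimension and precision. In that model, inherently cyclic formulas need $2^{\Theta(k/L)}$ heads, up to a factor polynomial in $k$. We also reduce the number of heads in the original theorem, and prove that the new trade-off between heads and layers is exact for every tree with distinct edge symbols.
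\end{abstract}

\section{Introduction}

A logical reading of a neural architecture should tell us which statements it can evaluate and what resources each statement takes. Zhang, Chen and Chen \cite{zcc} gave such a reading of multi-head attention. They view a head as a join $\exists y\,(W(x,y)\wedge P(y))$, and prove that a disjunction of tree-shaped formulas can be evaluated with one layer per level and one head per leaf. They prove no lower bound, and they leave cyclic formulas and relations of higher arity as future work. It is not obvious that the tree is the real obstacle. Every token can attend to every other token, and attention may depend on earlier results. For example, transformers can follow a chain of pointers in logarithmic depth \cite{sht24}.

Several lines of work bear on this question. Message-passing networks have logical characterizations \cite{barcelo,walega} and have been studied with node identifiers \cite{soeteman}, but their pairwise communication follows the input graph. For transformers, an exact head hierarchy is known for one layer \cite{rst}. Depth separations are known for decoders \cite{cpw} and for fixed masked hard-attention models \cite{yca}. Sanford, Hsu and Telgarsky \cite{sht23} prove that one layer needs polynomial size to match triples of tokens, and conjecture the same for several layers. Their multi-layer bounds for cycles concern a graph supplied separately from the tokens. The InfoFlow model \cite{infoflow} also predicts that triples are hard. Trees and non-trees differ as well in the running time of higher-order attention \cite{cpa}. None of these results determines the depth of a given formula in the setting of \cite{zcc}, where relations are computed from short token descriptions that the network can copy and forward.

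In this paper we determine that depth for every existential positive formula. It is the least height of an equivalent $\FOET$ predicate, and using even one layer fewer costs exponentially many heads. We also find the exact trade-off between heads and layers for trees with distinct edge symbols. The construction behind the trade-off is Hu's scheduling rule \cite{hu}, so our main contribution is the lower bounds. The bound on heads uses Ramsey theory to remove token identities, as Naor and Stockmeyer \cite{ns} did for distributed algorithms. The bound on layers builds on Rossman's method of planted patterns \cite{rossman,lrr}. Random restrictions and constant-depth circuits were applied to hard attention in \cite{hahn,haf}. Our formulas all have small constant-depth circuits, so we need a finer analysis of what a single attention layer can combine.

\section{Join-Chain Network}

Consider the running example of \cite{zcc}, with its unary atoms omitted:
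\begin{align}\label{example}
\varphi(x)=\exists y_1\cdots\exists y_4\,[&W_1(x,y_1)\wedge W_2(x,y_2)\nonumber\\
&\wedge W_3(y_1,y_3)\wedge W_4(y_1,y_4)].
\end{align}
Its tree has three leaves, but two heads per layer are enough.
\begin{itemize}
\item \textbf{Step 1}: Compute $J_3(x)=\exists y\,W_3(x,y)$ and $J_4(x)=\exists y\,W_4(x,y)$.
\item \textbf{Step 2}: Compute $J_1(x)=\exists y\,(W_1(x,y)\wedge J_3(y)\wedge J_4(y))$ and $J_2(x)=\exists y\,W_2(x,y)$.
\item \textbf{Step 3}: Output $J_1(x)\wedge J_2(x)$.
\end{itemize}
To show that such a computation is optimal, we must also consider networks that do not follow the formula. We therefore allow arbitrary local operations.

\begin{definition}
An input is a finite set of tokens. The \emph{type} of a token is the vector in $\{0,1\}^k$ of its values under the $k$ unary input predicates. The \emph{state} $s(x)$ of a token consists of its type and the outputs at $x$ of all heads in earlier layers. In a \emph{join-chain network} with $L$ layers and $H$ heads per layer, each head outputs the bit
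\[
\exists y\; g(s(x),s(y)),
\]
where $g$ is a Boolean function belonging to that head. The output of the network at $x$ is a Boolean function of the final state of $x$.
\end{definition}

This covers the joins, aggregation, skip connections and final feed-forward block of \cite{zcc}. Throughout, $H,L\ge1$ and $\log$ has base two.

\section{Logical expressiveness}

Let $\varphi(x)$ be built from relational atoms of any arity, without equality, using $\wedge$, $\vee$ and $\exists$. We call such a formula \emph{existential positive}. Propositional constants are truth values and can be simplified away.

We use a standard normal form \cite{cm}. Write $\varphi$ as a disjunction of existentially quantified conjunctions. Regard each disjunct as a structure whose elements are its variables, whose tuples are its atoms, and whose root is $x$. It holds at a token exactly when it has a homomorphism into the input that sends the root to that token. Replace each disjunct by its \emph{core}, an equivalent substructure in which every root-preserving endomorphism is an automorphism. Then discard redundant disjuncts until none has a root-preserving homomorphism to another. The \emph{graph} of a disjunct joins two distinct variables when they occur in a common atom.

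\begin{definition}[$\FOET$, after \cite{zcc}]
An $\FOET$ formula is a disjunction of trees rooted at $x$. Every node and every edge carries a conjunction, possibly empty, of atoms in its variables. Each tree stands for the conjunction of its labels, with all variables except $x$ existentially quantified. The height is the largest depth of a node, and the width is the total number of leaves. The class $\FOET_{\{L_0,H_0\}}$ consists of the formulas of height at most $L_0$ and width at most $H_0$. We write $N_j$ for the total number of nodes of depth at least $j$.
\end{definition}

\begin{definition}[Logical height]
If the graph of some core of $\varphi$ has a cycle, set $h(\varphi)=\infty$. Otherwise consider the components of all these graphs. The height of a component containing the root is the largest distance from the root. The height of any other component is its radius plus one. Let $h(\varphi)$ be the largest of these heights, or $0$ if there is no disjunct.
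\end{definition}

We keep the assumption of \cite{zcc}, read pointwise and extended to every arity.

\begin{assumption}
The value of each relation is a function of the types of its arguments.
\end{assumption}

An \emph{interpretation} is a choice of $k$ and of these functions. A network \emph{expresses} $\varphi$ if it is correct at every token of every input. The network may depend on the interpretation in any way.

\begin{theorem}[Heads]\label{heads}
Let $\varphi$ be an $\FOET$ formula of height $L_0$. If
\begin{equation}\label{condition}
N_j\le H\,(L-j+1)\qquad\text{for } 1\le j\le L_0,
\end{equation}
then under every interpretation some join-chain network with $H$ heads and $L$ layers expresses $\varphi$. The converse holds whenever $\varphi$ is a single tree, each edge carries one binary atom relating its two ends, and these atoms have distinct symbols.
\end{theorem}

\begin{corollary}\label{classes}
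Let $H_0,L_0\ge1$. Networks with $H$ heads and $L$ layers express all of $\FOET_{\{L_0,H_0\}}$, under all interpretations, if and only if $L\ge L_0$ and $HL\ge H_0L_0$.
\end{corollary}

The main theorem of \cite{zcc} is the ``if'' direction for $(H,L)=(H_0,L_0)$. Our main theorem applies to all existential positive formulas.

\begin{theorem}[Layers]\label{layers}
Fix an existential positive formula $\varphi(x)$.
\begin{itemize}
\item[(a)] If $h(\varphi)\le L$, then $\varphi$ is equivalent to an $\FOET$ formula of height at most $L$. It is expressed by $L$ layers with a number of heads that depends only on $\varphi$.
\item[(b)] Fix $L<h(\varphi)$. For every sufficiently large $k$ there is an interpretation under which every $L$-layer network expressing $\varphi$ has
\[
H\ge 2^{k/(2000L^2)}.
\]
\item[(c)] Suppose $h(\varphi)=\infty$. For every sufficiently large $k$ there is an interpretation under which every network expressing $\varphi$, of any depth $L$, has
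\[
(Hk^5)^L\ge 2^{k/11}.
\]
\item[(d)] One layer with $2^k$ heads always suffices.
\end{itemize}
\end{theorem}

Together, the two theorems show that an existential positive formula can be expressed with $L$ layers and $2^{o(k)}$ heads under all interpretations \emph{if and only if} it is equivalent to an $\FOET$ formula of height at most $L$.

For the example in Eq.~\eqref{example}, we have $N_1=4$ and $N_2=2$. The minimal feasible pairs $(H,L)$ are therefore exactly $(2,2)$ and $(1,4)$, and one layer needs $2^{\Theta(k)}$ heads. Adding an atom $W_5(y_3,y_4)$ makes $h$ infinite, so exponentially many heads are needed at every fixed depth. The same happens whenever a core contains an atom with three distinct variables.

\section{From joins to multi-head attention}

An attention head can return a whole vector, whereas a join returns one bit. Our exponential lower bounds do not depend on this difference.

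In a \emph{hard-attention network}, the initial state $s_i$ of token $i$ is any function of its position and type. A head assigns each pair of tokens a real score, which is any function of their positions and states. It returns to token $i$ the state of the token with the highest score, breaking ties by least position. The next state is any function of the old state and the $H$ returned states. There is no limit on dimension or precision. This is the generalized model of \cite{hahn,haf}. Taking $g$ as the score shows that it includes join-chain networks.

In a \emph{softmax network}, a head instead returns the softmax-weighted average of values $v(s_i,s_j)\in[-1,1]^m$. Such a network expresses $\varphi$ \emph{with tolerance} $\eta>0$ if it stays correct whenever every coordinate of every head output is perturbed by at most $\eta$.

\begin{theorem}\label{attention}
Parts (b) and (c) of Theorem~\ref{layers} hold for hard-attention networks. They hold for softmax networks with tolerance $\eta$ after replacing $H$ by
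\[
H\left\lceil 2\eta^{-2}\ln(4^kHmL)\right\rceil .
\]
Conversely, every existential positive formula is expressed by a hard-attention network with $L$ layers and $2^{\lceil k/L\rceil}$ heads.
\end{theorem}

For every formula with $h(\varphi)=\infty$, the worst-case number of hard-attention heads thus lies between $2^{k/(11L)}/k^5$ and $2^{\lceil k/L\rceil}$. With $H\ge k$ heads, the optimal depth is $\Theta(1+k/\log H)$.

\section{Discussion}

For each $k$, the proofs of the exponential bounds use a single input length $S$, with $k=\Theta(\log S)$. At fixed depth they therefore give $S^{\Omega(1)}$ heads for tokens of logarithmic length, even if the network is designed for that length. In the hard path instances, a token typically has many neighbors on both sides, so the pointer doubling of \cite{sht24} does not apply.

The lower bounds are worst-case over interpretations, and particular relations can be easier. Three questions remain open. For hard attention and $L<h(\varphi)<\infty$, the exponent lies between orders $k/L^2$ and $k/L$. With repeated symbols or several disjuncts, joins can be shared, and condition \eqref{condition} need not be necessary. Finally, we prove nothing for softmax networks without tolerance. General polynomial lower bounds for such encoders are known to face barriers from circuit complexity \cite{cpw}.

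\section{Conclusion}

Among existential positive formulas, $\FOET$ is exactly what join-chain networks of fixed depth can express with subexponentially many heads. The correspondence between height and depth holds layer for layer, and the lower bounds extend to general hard attention. Cycles and higher-arity atoms that survive in a core can be handled at fixed depth only at exponential cost.

\onecolumn
\appendix

\subsection{Proof of Theorem \ref{heads} and Corollary \ref{classes}}

\textbf{Sufficiency.}
For a non-root node $v$, let $P_v$ be its label and $W_v$ the label of the edge to its parent. Define
\[
J_v(x)=\exists y\,\Big(W_v(x,y)\wedge P_v(y)\wedge\bigwedge_{c\text{ child of }v}J_c(y)\Big).
\]
One head computes $J_v$ once the joins of the children are available. The output is the disjunction, over the trees, of the root label conjoined with the joins of the root's children.

We schedule the joins by Hu's rule \cite{hu}. In each layer, compute and remove the $H$ deepest non-root leaves, or all of them if there are fewer. We check that \eqref{condition} then holds for the remaining forest with $L-1$ in place of $L$. Condition \eqref{condition} implies that there are no nodes deeper than $L$ and at most $H$ nodes at depth $L$. So depth $L$ is emptied. Now fix $j<L$. If $H$ removed nodes have depth at least $j$, the new $N_j$ is at most $H(L-j)$. Otherwise there were fewer than $H$ leaves of depth at least $j$. Each of the levels $j,\dots,L-1$ then has fewer than $H$ nodes, and the same bound follows. Induction on $L$ completes the schedule.

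\textbf{Necessity.}
Let $T$ be the tree. We may orient every atom from parent to child, and we make all unary atoms true. Fix $H$ and $L$, and suppose that a suitable network exists under every interpretation.

\emph{Step 1: test inputs.}
For each non-leaf node $u$, take a copy $T_u$ of $T$, with root $r_u$. Identify the nodes $u\in T_u$, over all $u$, into one vertex $z$. The result is a structure $G$ whose graph is a tree. For a child $v$ of $u$, let $y_v$ be the copy of $v$ in $T_u$. Let $G_v$ be the component of $z$ after the edge $zy_v$ is deleted. Every vertex of $G$ has at most one outgoing edge with each symbol. Hence $\varphi(r_u)$ is true in $G$ and false in $G_v$.

Order $G$ arbitrarily, and give each $G_v$ the induced order. A \emph{block} is the disjoint union of $G$ and all the $G_v$, placed one after another in a fixed order. For $K\in\{G\}\cup\{G_v\}_v$, the test input for $K$ consists of $L$ blocks, then $K$, then $L$ more blocks.

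\emph{Step 2: removing the types.}
We use the Ne\v{s}et\v{r}il--R\"odl theorem \cite{nr}. For finite linearly ordered relational structures $A,B$ and an integer $c$, there is a finite ordered structure $U$ with the following property. Every $c$-coloring of the induced copies of $A$ in $U$ is constant on the copies inside some induced copy of $B$. By iteration, one $U$ works simultaneously for all $A$ with one or two elements. Take $B$ to be the ordered disjoint union of the test inputs. Give the elements of $U$ distinct types, and interpret the binary symbols as in $U$.

Call the head outputs stored in a state its \emph{transcript}. Given a network for this interpretation, color each pair of elements of $U$ by the truth tables of all the functions $g$, in both directions, as functions of the two transcripts. Color each single element by the corresponding tables for attending to itself and for the final output. The number of colors depends only on $H$ and $L$. Inside a homogeneous copy of $B$, each $g$ depends only on the two transcripts and the ordered isomorphism type of the pair. The output depends only on the transcript. We run the network on the test inputs inside this copy.

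\emph{Step 3: non-neighbors give no information.}
Call a component \emph{$\ell$-inner} if it lies outside the first $\ell$ and last $\ell$ blocks. We claim that after $\ell\le L$ layers:
\begin{itemize}
\item the transcript of a vertex in an $\ell$-inner component depends only on which vertex of $G$ or of $G_v$ it is a copy of, and not on the location of the component or on $K$;
\item the transcripts in the other blocks do not depend on $K$.
\end{itemize}
This is clear for $\ell=0$. Assume it for some $\ell<L$. Then every transcript in an $\ell$-inner component also occurs in the $(\ell+1)$-st block from each end. Consider a vertex in an $(\ell+1)$-inner component. The set of transcripts of its non-neighbors on the left is the set occurring in the first $\ell+1$ blocks, and similarly on the right. A join depends on non-neighbors only through these two sets, which do not depend on the vertex or on $K$. This gives the first assertion for $\ell+1$. For a vertex in the remaining blocks, every transcript in $K$ is duplicated in a block on the far side of $K$. This gives the second.

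In particular, each head at a vertex of $K$ computes a disjunction of one term per neighbor and one further term. The further term is a function of the vertex's own transcript, and this function does not depend on $K$.

\emph{Step 4: counting heads.}
Let $v$ be a child of $u$. Compare the runs with $K=G$ and $K=G_v$ on the vertices of $G_v$. The outputs at $r_u$ differ, so there is a first layer $\ell_v$ at which some transcript differs. Only $z$ has different neighbors in the two runs, so this difference occurs at $z$ alone. Thus, in the run on $G$, the vertex $y_v$ is the only neighbor that witnesses some head of layer $\ell_v$ at $z$. Distinct nodes $v$ give distinct heads.

By Step 3, a difference spreads by at most one edge per layer. The distance from $z$ to $r_u$ is $\operatorname{depth}(v)-1$, so $\ell_v\le L-\operatorname{depth}(v)+1$. The $N_j$ nodes of depth at least $j$ therefore use distinct heads in the first $L-j+1$ layers. This proves \eqref{condition}.

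\textbf{The Corollary.}
Every level of a formula in $\FOET_{\{L_0,H_0\}}$ has at most $H_0$ nodes, so $N_j\le H_0(L_0-j+1)$. Suppose $L\ge L_0$ and $HL\ge H_0L_0$. If $H\ge H_0$, then \eqref{condition} is immediate. Otherwise it follows from $HL-H(j-1)\ge H_0L_0-H_0(j-1)$. For the converse, apply the theorem, with $j=1$ and $j=L_0$, to $H_0$ paths of length $L_0$ that share their root and have distinct edge symbols. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{layers}}

For (a), join the root of each core to a center of each of its other components by an edge with an empty label. This gives an $\FOET$ formula of height at most $L$, and Theorem~\ref{heads} applies. For (d), use one head per type to test whether that type occurs. The value $\varphi(x)$ depends only on the type of $x$ and the set of occurring types.

We prove (b) and (c) for hard-attention networks. We may assume that states keep all information: $s_i^0$ is the position and type of token $i$, and $s_i^{\ell+1}$ is the list of $s_i^\ell$ and the $H$ selected states. The states of the original network are functions of these. Implicit constants depend only on $\varphi$ and on the number $\nu$ below. All estimates are uniform over networks.

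\subsubsection{Planted inputs}

Let $V=\{0,\dots,\nu-1\}$. An input has $n$ positions, called \emph{slots}, in each \emph{class} $v\in V$, and a constant number of fixed tokens. Its length is $S=O(n)$. Each slot holds a \emph{payload} from a set $\Omega$ with $|\Omega|\le n^4$. The type of a slot is determined by its class and payload.

Let $X$ have independent uniform payloads. Independently, choose a uniform slot $j_v$ in each class and a vector $(a_v)_{v\in V}$ from a distribution to be specified. For $B\subseteq V$, let $X_B$ be $X$ with $a_v$ written into slot $j_v$ for every $v\in B$. For disjoint $R,Q\subseteq V$, put
\[
\rho(R\mid Q)=|\Omega|^{|R|}\max_{\alpha,\beta}\Pr[a_R=\alpha\mid a_Q=\beta].
\]

For a function $f$ on the subsets of $V$, let $\dep(f)$ be the set of elements on which it depends. For disjoint $B$ and $R$, say that $f$ is \emph{fully sensitive to $R$ over $B$} if the function $R'\mapsto f(B\cup R')$ on the subsets of $R$ depends on every element of $R$. Two facts follow from the definition.
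\begin{itemize}
\item $f$ is fully sensitive to $\dep(f)$ over $\emptyset$.
\item If $R$ is minimal with $f(B\cup R)\ne f(B)$, then $f$ is fully sensitive to $R$ over $B$.
\end{itemize}

A $p$-random restriction leaves each Boolean variable free with probability $p$, and otherwise fixes it to a uniform bit, independently. H\aa stad's switching lemma \cite{hastad}, in the form of \cite{beame}, states that a DNF of width $w$ has decision-tree depth at least $d$ after such a restriction with probability at most $(7pw)^d$.

\begin{lemma}\label{trees}
Fix two inputs, and let one Boolean variable per slot choose between their payloads. Let $d\ge\log S$ be an integer and let $p=(1344Hd^3)^{-L}$. After a $p$-random restriction, all the states $s_i^L$ have decision trees of depth at most $d$, except with probability $2LS^2H2^{-d}$.
\end{lemma}

\begin{IEEEproof}
We restrict twice per layer. The initial states have depth at most one. Suppose that all states in one layer have trees of depth at most $d$.

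Fix a token $i$ and a head. Consider the triples consisting of a leaf of the tree of $i$, a token $j$, and a leaf of the tree of $j$. There are at most $S4^d\le8^d$ of them. Rank them by score, breaking ties in favor of smaller $j$ and then arbitrarily. The head selects the best triple whose two leaves are both reached. For each rank, the statement that some triple at least that good is reached is a DNF of width $2d$.

Restrict with parameter $1/(112d)$. All these DNFs, over all tokens and heads, get depth below $d$, except with probability $S^2H4^d8^{-d}$. Binary search then finds the selected triple by evaluating at most $3d$ of them. So each new state has a tree of depth at most $\Delta=3Hd^2$, which we may take to have no repeated query on a path.

Restrict again, with parameter $p'=1/(4\Delta)$, and complete the restriction uniformly at random. The completed input is independent of the set of free variables. Its path therefore contains at least $d$ free variables with probability at most $(\Delta p')^d$. If the restricted tree has depth at least $d$, this event has conditional probability at least $2^{-d}$. So the restricted tree has depth at least $d$ with probability at most $(2\Delta p')^d=2^{-d}$. A union bound over tokens and layers finishes the proof.
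\end{IEEEproof}

The next lemma is a conditional version of Rossman's sensitivity estimate \cite{rossman}.

\begin{lemma}\label{count}
Let $n$ be large and $t=(H\log^5n)^L\le n$. Let $B\subseteq Q\subseteq V$, and let $R$ be nonempty and disjoint from $Q$. Let $I$ be a set of tokens determined by $X$ and $(j_v,a_v)_{v\in Q}$. The expected number of $i\in I$ for which $A\mapsto s_i^L(X_A)$ is fully sensitive to $R$ over $B$ is at most
\[
\omega(R\mid Q)\,\mathbb E|I|+1/n,\qquad\text{where }\ \omega(R\mid Q)=\rho(R\mid Q)\,(t/n)^{|R|}.
\]
The same bound applies to any function of $s_i^L$, including the earlier states of token $i$.
\end{lemma}

\begin{IEEEproof}
For an input $Y$, let $\pi(Y,i,R)$ be the probability that $s_i^L$ is fully sensitive to $R$ over $\emptyset$ when independent \emph{uniform} payloads are planted into $Y$ at uniform slots. Call $Y$ \emph{tame} if $\pi(Y,i,R)\le(t/n)^{|R|}$ for all $i$ and all nonempty $R$.

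Let $X'$ be an independent copy of $X$, and let $U$ contain each slot independently with probability $p$. Consider the cube of inputs obtained by replacing $X$ with $X'$ on a subset of $U$. Let $E$ be the event that all final states have trees of depth at most $d$ on this cube. Exchanging $X$ and $X'$ independently at each slot preserves their distribution. So this cube is distributed as a $p$-random restriction of the cube between two independent uniform inputs. Since $H,L\le n$, Lemma~\ref{trees} gives $\Pr[\neg E]\le n^{-5\nu-3}$ for a suitable $d=O(\log n)$ and the corresponding $p$.

A function with a tree of depth $d$ is fully sensitive, over the zero input, to at most $(2^\nu d)^b$ sets of any given size $b\le\nu$. To see this, let $J$ be such a set and let $J'\subsetneq J$. Some variable of $J\setminus J'$ is queried on an input supported in $J'$, since otherwise the function on the cube of $J$ would depend only on $J'$. We can therefore list $J$ with at most $2^\nu d$ choices at each step.

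Now count the fully sensitive sets inside $U$ that have one slot in each class of $R$. Taking the expectation given $X$, we get
\[
(np)^{|R|}\,\pi(X,i,R)\le(2^\nu d)^{|R|}+n^\nu\Pr[\neg E\mid X].
\]
By Markov's inequality, the last term is at most $1$ except with probability $n^{-4\nu-3}$. Also $2^{\nu+1}d/p\le t$ for large $n$. So $X$ is tame except with that probability. The law of $X_B$ has density at most $|\Omega|^\nu\le n^{4\nu}$ with respect to that of $X$. Hence $X_B$ is tame except with probability $n^{-3}$.

Condition on $X$ and $(j_v,a_v)_{v\in Q}$, which fixes $X_B$ and $I$. The slots and payloads indexed by $R$ have density at most $\rho(R\mid Q)$ with respect to the uniform law. When $X_B$ is tame, each $i\in I$ therefore contributes at most $\omega(R\mid Q)$. The other outcomes contribute at most $Sn^{-3}\le1/n$ in total.
\end{IEEEproof}

The third lemma is deterministic, and it is specific to attention.

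\begin{lemma}\label{facet}
Consider any family of inputs of equal length indexed by the subsets of $V$. Let $R$ be nonempty and disjoint from $B$, and suppose that no state in layer $\ell$ is fully sensitive to $R$ over $B$. If $s_i^{\ell+1}$ takes one value at all sets $B\cup R'$ with $R'\subsetneq R$, then it takes that value at $B\cup R$.
\end{lemma}

\begin{IEEEproof}
By hypothesis, each token has at $B\cup R$ a layer-$\ell$ state that it also has at some $B\cup R'$ with $R'\subsetneq R$. The common value of $s_i^{\ell+1}$ records the state of $i$ and the position and state of each head's winner. These tokens thus have the recorded states at $B\cup R$ as well. Every competitor has a state in which it already lost to the same winning state, under the same state of $i$. So no head changes its selection.
\end{IEEEproof}

\subsubsection{Reduction to a cycle or a path}

We use the standard blow-up of a core, as in \cite{grohe,lrr}. Let $C$ be a core of $\varphi$, and let $Z$ be a cycle, or a path with at least one edge, in its graph. Identify the vertices of $Z$ with some of the classes. For each edge of $Z$, specify which pairs of payloads are \emph{compatible}. A \emph{selection} consists of one slot in each class of $Z$, compatible along all edges of $Z$.

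\begin{lemma}\label{reduction}
There is an interpretation with $\log|\Omega|+O(1)$ unary predicates that has the following property. If the root is outside $Z$, then $\varphi$ holds at a certain fixed token exactly when a selection exists. If the root is in $Z$, then $\varphi$ holds at a slot of its class exactly when some selection contains that slot.
\end{lemma}

\begin{IEEEproof}
Use one fixed token for each element of $C$ outside $Z$. Project each token to the element that it represents. Slots in classes outside $Z$ belong to no tuple and are projected arbitrarily. A tuple of the other tokens belongs to a relation if its projection does so in $C$, and every two entries that project onto an edge of $Z$ are compatible. A type records the class or fixed element, the payload, and the resulting values of the unary symbols of $\varphi$.

A selection, together with the fixed tokens, gives a homomorphism from $C$ to the input. Conversely, suppose that $f$ maps a core $C'$ of $\varphi$ into the input and sends the root to the token in question. The projection is a homomorphism, so composing it with $f$ gives a root-preserving homomorphism $\alpha:C'\to C$. By the normal form, $C'=C$ and $\alpha$ is an automorphism. Then $f\circ\alpha^{-1}$ is a homomorphism that sends each element to a token projecting to it. Every edge of $Z$ lies in a tuple of $C$, so the images of the vertices of $Z$ form the required selection.
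\end{IEEEproof}

Unused predicates can be added to reach any larger $k$. If $h(\varphi)=\infty$, the graph of some core contains a cycle. If $L<h(\varphi)<\infty$, there are two possibilities. Either some core has a path of $L+1$ edges ending at the root, or some core has a tree component of radius at least $L$ that avoids the root. Such a component contains a path with $2L$ vertices.

\subsubsection{The cyclic case}

Let $Z$ be the cycle $0,1,\dots,\nu-1$, where $\nu\ge3$. Let $M=n^4$ and $\Omega=\mathbb Z_M$. We use the construction of Behrend \cite{behrend} in the manner of Ruzsa and Szemer\'edi \cite{rs}. Put $b=\lfloor(M/\nu)^{1/100}/\nu\rfloor$. Take the vectors in $\{0,\dots,b-1\}^{100}$ with the most frequent Euclidean norm, and read them as integers in base $\nu b$. This gives a set $\Gamma\subseteq[0,M/\nu)$ of size at least $b^{98}/100$, so $M/|\Gamma|=O(M^{0.02})$. Adding $\nu-1$ of these integers produces no carries. By strict convexity of the Euclidean ball, an equation $\gamma_1+\dots+\gamma_{\nu-1}=(\nu-1)\gamma$ in $\Gamma$ forces every $\gamma_i=\gamma$.

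For payloads $c_v$ of class $v$, define compatibility by the conditions
\[
c_{v+1}-c_v\in\Gamma\quad(0\le v<\nu-1),\qquad c_{\nu-1}-c_0\in\{(\nu-1)\gamma:\gamma\in\Gamma\}\pmod M.
\]
The sums above are smaller than $M$, so the compatible tuples are exactly the progressions $c_v=a+v\gamma$ with $\gamma\in\Gamma$. A uniform input therefore has a selection with probability at most $n^\nu M^{2-\nu}\le1/n$.

Plant $a_v=a+v\gamma$, with $a\in\mathbb Z_M$ and $\gamma\in\Gamma$ independent and uniform. Each $a_v$ is uniform, and any two of them determine $(a,\gamma)$. Hence $\rho(R\mid\emptyset)=M/|\Gamma|=O(n^{0.08})$ when $|R|=2$. Suppose that $t=(H\log^5n)^L\le n^{0.4}$. By Lemma~\ref{count}, with probability $1-O(n^{-0.12})$, no state in any layer is fully sensitive to a pair over $\emptyset$.

On this event, every state depends on at most one element of $V$. This is clear in layer $0$. Assume it in layer $\ell$, and let $f(B)=s_i^{\ell+1}(X_B)$. By Lemma~\ref{facet}, for any $B$, a minimal $R$ with $f(B\cup R)\ne f(B)$ is a singleton. So if $f$ is not constant, then $f(\{u\})\ne f(\emptyset)$ for some $u$. If $f$ also depends on another element, then $f(B\cup R)\ne f(B)$ for some $B\subseteq\{u\}$ and some $R\subseteq V\setminus\{u\}$. A minimal such $R$ is a singleton $\{w\}$. Then $f$ is fully sensitive to $\{u,w\}$ over $\emptyset$, a contradiction.

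Read the output at the fixed root token, or at the planted slot of the root's class if the root is on $Z$. Its value on $X_V$ equals its value on $X_{\{v\}}$ for some $v$. The correct answer on $X_V$ is true. Each $X_{\{v\}}$ is uniform, so with probability at least $1-\nu/n$ the correct answer is false on all of them. The network therefore errs on one of these inputs with probability $1-o(1)$.

Take $n=\lfloor2^{(k-c)/4}\rfloor$, with the constant $c$ large enough for Lemma~\ref{reduction}. For large $k$, every correct network has $(Hk^5)^L\ge t>n^{0.4}\ge2^{k/11}$. This proves (c), and it also gives (b) when $h(\varphi)=\infty$.

\subsubsection{The path case}

Our instance is a layered random graph, similar to those used for multi-pass streaming in \cite{go}. Let $\nu=2q$, where $q\in\{L,L+1\}$ is chosen at the end. For a large integer $D$, put
\[
\lambda=D^{\nu+1},\qquad M=\lambda^3,\qquad n=DM,\qquad\Omega=[M]^2 .
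\]
A payload of class $0$ is \emph{live} if its first coordinate is at most $\lambda^2$. A payload of class $\nu-1$ is live if its second coordinate is at most $\lambda^2$. Payloads of classes $v$ and $v+1$ are compatible if the second coordinate of the former equals the first coordinate of the latter, and any of them in class $0$ or $\nu-1$ is live. A \emph{complete path} is a compatible sequence of slots through all $\nu$ classes.

Plant $a_v=(e_v,e_{v+1})$, where the $e_v$ are independent, $e_0$ and $e_\nu$ are uniform in $[\lambda^2]$, and the others are uniform in $[M]$. Pad the network to $q$ layers, and assume
\begin{equation}\label{small}
t:=(H\log^5n)^{3q}\le D^{1/10}.
\end{equation}

\textbf{Weights.}
A maximal interval of $R$ with $b$ elements involves $b+1$ of the variables $e_v$, and different intervals involve different variables. Counting their possible values shows that the interval contributes the factor $(t/D)^b\kappa\kappa'/M$ to $\omega(R\mid Q)$. Here $\kappa$ and $\kappa'$ correspond to its two sides. Each equals $M$ if the adjacent class is in $Q$, equals $\lambda$ if the interval reaches that end of $V$, and equals $1$ otherwise.

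Call $R$ \emph{irregular} if $|R|\ge2$ and $R$ is neither an initial nor a final interval of $V$. In particular, $V$ is not irregular. We obtain
\begin{align}
\omega(R\mid\emptyset)&\le t^2/(Dn)&&\text{if $R$ is irregular},\label{w1}\\
\omega(\{u\}\mid\emptyset)&=t/n&&\text{if }0<u<\nu-1,\label{w2}\\
\omega(R\mid Q)&\le t/D&&\text{if $Q$ is empty or an initial or final interval, and }\emptyset\ne R\subsetneq V\setminus Q.\label{w3}
\end{align}
For \eqref{w1}, either $R$ is one interval that reaches neither end, or it has at least two intervals, each contributing at most $(t/D)M^{-2/3}$. For \eqref{w3}, every interval has a side with factor $1$.

\textbf{Removing Unplanted Paths.}
A uniform input may contain complete paths. Let $\Phi$ replace the payload of every class-$0$ slot that starts a complete path with $(M,M)$, which is not live. Then $\Phi(X)$ has no complete path. We run the network on the inputs
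\[
Y_B=(\Phi(X))_B,
\]
and write $\dep_\ell(i)$ for the dependence set of $B\mapsto s_i^\ell(Y_B)$.

With probability $1-O(1/D)$,
\begin{equation}\label{commute}
Y_B=\Phi(X_B)\qquad\text{for every }B\ne V.
\end{equation}
Indeed, \eqref{commute} holds if no complete path in any $X_B$ with $B\ne V$ visits a slot $j_v$. If such a path uses no planted payload, it is a complete path of $X$ through some $j_v$. The expected number of these is at most $\nu D^{\nu-1}/\lambda^2$. Otherwise the path uses planted payloads on a nonempty proper subset $A$ of $V$. Each maximal interval of $V\setminus A$ is adjacent to $A$. If it has $b$ elements, it contributes a factor of at most $n^bM^{-b}\lambda^{-1}\le1/D$ to the expected number of such paths.

The map $\Phi$ is computed by $\nu-1$ layers with one head, which propagate backwards the existence of a compatible continuation. Placing these layers before our network gives a \emph{composite network} with $H$ heads and at most $3q$ layers. Lemma~\ref{count} applies to it with the value of $t$ in \eqref{small}. On the event \eqref{commute}, the resulting bounds transfer to the inputs $Y_B$, for full sensitivity to $R$ over $B$ whenever $B\cup R\ne V$.

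\begin{lemma}\label{speed}
Assume \eqref{small} and fix a token $o$. With probability $1-o(1)$ as $D\to\infty$, both of the following hold.
\begin{itemize}
\item[(i)] For every $\ell\le q-1$ and every token $i$, the set $\dep_\ell(i)$ has at most one element, or is an initial or final interval with at most $\ell+1$ elements.
\item[(ii)] $\dep_q(o)=\emptyset$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $r=\lceil D^{1/5}\rceil$. For $0<u<\nu-1$, let $I_u$ be the set of tokens whose final state in the composite network differs between $X$ and $X_{\{u\}}$. This set is determined by $X$, $j_u$ and $a_u$. Lemma~\ref{count} and \eqref{w2} give $\mathbb E|I_u|=O(t)$. On the event \eqref{commute}, $I_u$ contains every token $i$ with $\dep_\ell(i)=\{u\}$ for some $\ell$.

Apply Markov's inequality, and Lemma~\ref{count} with \eqref{w1} and \eqref{w3}. Except with probability $O(t/r+t^2/D)$, the event \eqref{commute} and all the following statements hold.
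\begin{itemize}
\item[(E1)] No set $\dep_\ell(i)$ is irregular.
\item[(E2)] Every $I_u$ has at most $r$ tokens.
\item[(E3)] Let $Q$ be $\{0,\dots,u\}$ or $\{u,\dots,\nu-1\}$. No state of a token in $I_u$ is fully sensitive to a nonempty $R\subsetneq V\setminus Q$ over any $B\subseteq Q$.
\item[(E4)] No state of $o$ is fully sensitive to a nonempty $R\subsetneq V$ over $\emptyset$.
\end{itemize}

Statement (i) holds in layer $0$. Suppose that it holds in layer $\ell\le q-2$ and fails at token $i$ in layer $\ell+1$. By (E1), $\dep_{\ell+1}(i)$ is an initial or final interval with at least $\ell+3$ elements. We treat the initial case, since the other is its mirror image. Put $u=\ell+1$ and $w=\ell+2$, so that $0,u,w\in\dep_{\ell+1}(i)$. By (i) in layer $\ell$, any set $\dep_\ell(j)$ that contains $u$ equals $\{u\}$.

\emph{Case 1: $\dep_\ell(i)=\{u\}$.}
Then $i\in I_u$. Let $R=\{w,\dots,\nu-1\}$ and fix $B\subseteq\{0,\dots,u\}$. By (E3), the state $s_i^{\ell+1}$ is the same at all sets $B\cup R'$ with $R'\subsetneq R$. Since $|R|\ge\ell+2$, no layer-$\ell$ state is fully sensitive to $R$ over $B$. By Lemma~\ref{facet}, the state is also the same at $B\cup R$. This holds for every $B$, which contradicts $w\in\dep_{\ell+1}(i)$.

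\emph{Case 2: $u\notin\dep_\ell(i)$.}
We show that this case has probability $o(1)$. Choose a set $\mathcal K$ of tokens by including each with probability $1/r$, independently of everything else. Form a masked network with the same first $\ell$ layers, in which each head of layer $\ell+1$ selects its best token within $\mathcal K$. If $\mathcal K$ is empty, leave the heads unchanged. Let $f_i(B)$ be the resulting state of token $i$ on $Y_B$. For each fixed $\mathcal K$ this is again a hard-attention network. Applying Lemma~\ref{count} and \eqref{w1} to its composite with $\Phi$ gives
\begin{equation}\label{mask}
\Pr[\text{\eqref{commute} holds and $\dep(f_j)$ is irregular for some token $j$}]=O(t^2/D).
\end{equation}

Now fix an outcome of $X$ and of the planted slots and payloads in which Case 2 occurs, and fix the token $i$. At least one of $0$ and $w$ lies outside $\dep_\ell(i)$. Let $v\in\{0,w\}\setminus\dep_\ell(i)$. For some $B$, some unmasked head at $i$ returns different states on $Y_B$ and $Y_{B\cup\{v\}}$, although $s_i^\ell$ is the same on both. One of its winners on these two inputs must have different layer-$\ell$ states on them. Otherwise the winners would compare in the same way on both inputs, and the head would return the same state. Call this winner $m_v$, so that $v\in\dep_\ell(m_v)$.

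If $m_v\in\mathcal K$, the masked head still selects $m_v$ on the input where it won. It cannot return that same state on the other input, because states record positions. Hence $v\in\dep(f_i)$. An element of $\{0,w\}\cap\dep_\ell(i)$ belongs to $\dep(f_i)$ automatically.

By (E2), at most $r$ tokens have dependence set $\{u\}$ in layer $\ell$, and no $m_v$ is among them. With probability at least $r^{-2}(1-1/r)^r\ge1/(4r^2)$, the set $\mathcal K$ contains the tokens $m_v$ and avoids all of these. Then $\dep(f_i)$ contains $0$ and $w$ but not $u$, so it is irregular. Comparing with \eqref{mask}, Case 2 has probability $O(r^2t^2/D)=O(D^{-2/5})$. A union bound over the layers proves (i).

For (ii), statement (E4) shows that $s_o^q$ is the same on all $Y_B$ with $B\ne V$. By (i), no state in layer $q-1$ depends on all $2q$ elements of $V$. Lemma~\ref{facet} shows that $s_o^q$ is the same on $Y_V$ too.
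\end{IEEEproof}

\textbf{A Path Ending at the Root.}
Take $q=L+1$, and let $Z$ be the path $0,\dots,L+1$, with the root at $L+1$. Consider the planted slot $i=j_{L+1}$. By Lemma~\ref{reduction}, $\varphi(i)$ is true on $Y_{\{0,\dots,L+1\}}$. On $Y_{\{L+1\}}$, the expected number of selections containing $i$ is at most $n^{L+1}M^{-(L+1)}\lambda^{-1}=o(1)$. So, with probability $1-o(1)$, correctness on these two inputs forces $\dep_L(i)$ to meet $\{0,\dots,L\}$. This set also contains $L+1$, unless the planted payload equals the old one, which has probability $M^{-2}$. But every set allowed by Lemma~\ref{speed}(i) lies within $\{0,\dots,L\}$ or within $\{L+1,\dots,2L+1\}$. Hence the network errs with probability $1-o(1)$.

\textbf{A Path Avoiding the Root.}
Take $q=L$, let $Z$ be the path $0,\dots,2L-1$, and let $o$ be the fixed root token. Then $\varphi(o)$ is false on $Y_\emptyset$ and true on $Y_V$. By Lemma~\ref{speed}(ii), the network errs on one of them with probability $1-o(1)$.

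In both cases a correct network violates \eqref{small}. Take $D=\lfloor2^{(k-c)/(6(2q+1))}\rfloor$, with the constant $c$ large enough for Lemma~\ref{reduction}. Then $\log n\le k$, and
\[
H>D^{1/(30q)}/k^5\ge 2^{k/(180q(2q+1))-O(\log k)}.
\]
Since $q\le2L$ and $2q+1\le5L$, this is at least $2^{k/(2000L^2)}$ for large $k$. This proves (b). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{attention}}

\textbf{Lower Bounds.}
The preceding proof covers hard attention. It gives a random family of $2^\nu$ inputs, of length $S\le2^k$, such that any network violating the stated bound errs on a member of the family with probability $1-o(1)$, uniformly over networks.

Given a softmax network with tolerance $\eta$, replace each head with $J=\lceil2\eta^{-2}\ln(4^kHmL)\rceil$ hard heads. Add independent standard Gumbel noise to the scores, with one variable for each layer, hard head and pair of positions. By the Gumbel-max identity, conditionally on the earlier layers, the $J$ winners are independent samples from the softmax distribution at the current states. Use the average of their values as the output of the original head.

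By Hoeffding's inequality, on any fixed input all these averages are accurate to within $\eta$, except with probability
\[
2SHmL\,e^{-J\eta^2/2}\le2^{1-k}.
\]
By tolerance, the sampled network is then correct on the whole random family with probability $1-o(1)$. For each fixed value of the noise it is a hard-attention network with $HJ$ heads. Averaging over the noise shows that $HJ$ must satisfy the lower bounds.

\textbf{Upper Bound.}
Split each type into $L$ blocks of at most $\lceil k/L\rceil$ bits. We maintain that after layer $\ell$, each token knows all occurring types that agree with its own on the first $L-\ell$ blocks. This is trivial for $\ell=0$. In layer $\ell+1$, use one head for each value of block $L-\ell$. That head prefers tokens that have this value and agree with the querying token on all earlier blocks. The querying token takes the union of the sets held by those winners that meet their head's condition. After $L$ layers it knows every occurring type, and so it can evaluate $\varphi$. \hfill$\blacksquare$

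\end{document}
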